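# A Short Proof of Linearity for Discrete General Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Finkelstein, Adams, Saria and Shpitser showed that in a general instrumental variable (IV) model with finitely valued variables, the graph and the observed data constrain the full data distribution linearly. Sharp bounds under linear measurement error assumptions are therefore linear programs. Their argument combines an equivalence theorem for latent variable graphs with a potential outcome representation. We give a self-contained proof that uses neither. It consists of one application of Bayes' rule and one random table, and it needs no positivity assumption. We read their definition as tying each instrument to at most one child of the main confounder, and as giving each remaining confounder exactly two children. Counterexamples show that the result is false if either point is dropped. The same proof yields sharp bounds on linear functions of interventional distributions when instruments are confounded, provided that no confounded instrument is intervened on.

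## 1 INTRODUCTION

A quantity that is measured with error, or confounded by hidden variables, can often be bounded even though it cannot be identified. The bounds are easy to compute when the distributions that agree with the model and the data form a polytope. Latent variable models are defined by products of unknown probabilities, however, so this property has to be proved.

Finkelstein et al. [2021] established it for **general IV models**, which allow several instruments, instruments for the measurement itself, and confounded instruments. Their main result (their Proposition 1 and Corollary 1) has a two-stage argument. A theorem of Evans [2016] first replaces the graph by an equivalent one with randomized instruments. The new graph is then described by a joint distribution of potential outcomes, which is linked back to the data through causal consistency.

We prove the result directly from the factorization of the network. Bayes' rule shows that, given the instruments and the main confounder, the distribution of the remaining variables is a product of conditional probability tables. Sampling every row of these tables independently gives the weights of the linear program. The ingredients are classical, and we credit them in Section 6. Our contribution is the observation that these two steps suffice, with no graph equivalence theorem, structural equations or potential outcomes.

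Section 2 defines the models, for finitely valued variables, and makes explicit two conditions that the published wording leaves open. Section 3 contains the whole proof. In Section 4, we reuse it for interventions on variables other than confounded instruments. In Section 5, we show that neither of the two conditions can be dropped.

## 2 GENERAL IV MODELS AND THE LP FORMULATION

**Definition 2.1** (General IV model)**.** Let $\mathcal G$ be a finite directed acyclic graph with an unobserved vertex $\Lambda$. Write $\mathbf B$ for the descendants of $\Lambda$. Among the other vertices, write $\mathbf A$ for the observed ones, called **instruments**, and $\mathbf U$ for the unobserved ones. We call $\mathcal G$ a **general IV model** if:

1. every $B\in\mathbf B$ is a child of $\Lambda$;
2. every $A\in\mathbf A$ has no child, or has a single child that lies in $\mathbf B$;
3. every $U\in\mathbf U$ has exactly two children, one in $\mathbf A$ and one in $\mathbf B$;
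4. for every $A\in\mathbf A$, at most one member of $\mathbf B$ is a child of $A$ or of a parent of $A$. This member, if it exists, is the **target** of $A$.

This is Definition 4.1 of Finkelstein et al. [2021], with two points made explicit. Their wording does not mention whether $U$ may have further children outside $\mathbf A\cup\mathbf B$. It also implies condition 4 except when a childless instrument has several parents. The class in the earlier version of their paper, where a confounder is inserted between an instrument and its only child, satisfies conditions 3 and 4. Section 5 shows that the result is false under the most permissive reading.

The variables in $\mathbf A\cup\mathbf B$ take finitely many values, while $\Lambda$ and $\mathbf U$ have arbitrary state spaces. Only a subset $\mathbf B_O\subseteq\mathbf B$ need be observed. For example, $\mathbf B$ may consist of an unobserved true value and its observed measurement.

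By conditions 2 and 3, $\Lambda$ and the members of $\mathbf U$ have no parents, and different instruments have disjoint sets of parents, all in $\mathbf U$. We use the following notation.

- $U_A$ is the tuple of parents of $A$, taken to be a constant if there are none.
- $U_B$ is the tuple of those $U_A$ for which $A$ has target $B$.
- A **setting** of $B$ assigns values to the parents of $B$ in $\mathbf B$ and to the instruments with target $B$. We write $s_B$ for the setting contained in $(\mathbf a,\mathbf b)$.

A **network** on $\mathcal G$ consists of independent $\Lambda$ and $U_A$, with laws $\mu$ and $\mu_A$, together with conditional distributions $p_A$ and $k_B$ of each $A$ and $B$ given its parents. Its full data distribution is

$$
Q(\mathbf a,\mathbf b)=\int\mu(d\lambda)\int\prod_{A}\mu_A(du_A)\,p_A(a_A\mid u_A)\prod_{B}k_B(b_B\mid s_B,u_B,\lambda).\tag{1}
$$

Here $k_B$ ignores any instrument in $s_B$ that has no edge into $B$. The **model** of $\mathcal G$ is the set of all such $Q$.

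Given the observed distribution $P(\mathbf A,\mathbf B_O)$, we call $Q$ **compatible** if it lies in the model and has this margin. The **sharp bounds** on a parameter $\eta(Q)$ are its infimum and supremum over the compatible $Q$ that satisfy any further assumptions. We take these assumptions to be finitely many linear equalities and weak inequalities in $Q$, such as a cap on the probability of a measurement error.

## 3 LINEARITY

### 3.1 THE CLASSIC IV MODEL

The idea is visible in the graph $A\to X\to Y$ with $\Lambda$ confounding $X$ and $Y$, where

$$
Q(x,y\mid a)=\mathbb E\big[k_X(x\mid a,\Lambda)\,k_Y(y\mid x,\Lambda)\big].
$$

Draw $\Lambda$, and then independently draw one value of $X$ for each $a$ and one value of $Y$ for each $x$. The right side is the probability that this table shows $x$ in row $a$ and $y$ in row $x$. It is therefore linear in the law of the table. If $A$ and $X$ share a hidden parent $U$, the same formula holds once $k_X$ is averaged over the law of $U$ given $A=a$. The general case needs nothing more.

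### 3.2 GENERAL IV MODELS

A **table** $f=(f_B)_{B\in\mathbf B}$ assigns a value $f_B(s)$ of $B$ to every $B$ and every setting $s$ of $B$. There are finitely many tables. Fix a distribution $\pi_A$ for each instrument, and let $\pi(\mathbf a)=\prod_A\pi_A(a_A)$. For a probability vector $\psi$ on tables, define

$$
Q_\psi(\mathbf a,\mathbf b)=\pi(\mathbf a)\sum_f\psi_f\prod_B\mathbb I\big(f_B(s_B)=b_B\big).\tag{2}
$$

**Theorem 3.1.** *Let $\mathcal G$ satisfy Definition 2.1, with $\mathbf A$ and $\mathbf B$ finitely valued. The distributions in the model of $\mathcal G$ under which each instrument $A$ has marginal $\pi_A$ are exactly the distributions $Q_\psi$.*

*Proof.* Take a network with these marginals. Let $\nu_A(\cdot\mid a)$ be the law of $U_A$ given $A=a$, chosen arbitrarily if $\pi_A(a)=0$. Bayes' rule reads

$$
\mu_A(du)\,p_A(a\mid u)=\pi_A(a)\,\nu_A(du\mid a).
$$

Substitute this into (1). Each $u_A$ occurs in at most one factor $k_B$, that of the target of $A$, so the inner integral splits:

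$$
Q(\mathbf a,\mathbf b)=\pi(\mathbf a)\int\mu(d\lambda)\prod_B q_B(b_B\mid s_B,\lambda),\tag{3}
$$

where

$$
q_B(b\mid s,\lambda)=\int k_B(b\mid s,u_B,\lambda)\prod_{A\text{ with target }B}\nu_A(du_A\mid a_A)
$$

and the values $a_A$ are read from $s$. Each $q_B(\cdot\mid s,\lambda)$ is an average of distributions, and so is a distribution.

Now build a random table $F$. Draw $\Lambda$, and then draw every entry $F_B(s)$ independently from $q_B(\cdot\mid s,\Lambda)$. The event that $F_B(s_B)=b_B$ for all $B$ involves one entry for each $B$, so its probability is the integral in (3). Hence $Q=Q_\psi$, where $\psi$ is the law of $F$.

Conversely, given $\psi$, let $\Lambda$ be a table $F$ with law $\psi$. Draw each parentless instrument $A$ from $\pi_A$. For every other instrument $A$, draw one of its parents from $\pi_A$, make its other parents constant, and let $A$ copy the drawn parent. The target of $A$ can then read the value of $A$, either directly or from that parent. So each $B$ can compute its setting $s_B$ from its parents, and we let it output $F_B(s_B)$. In this network, $\mathbf A$ has law $\pi$ and is independent of $F$. Since the graph is acyclic, given $\mathbf A=\mathbf a$ we have $\mathbf B=\mathbf b$ exactly when $F_B(s_B)=b_B$ for all $B$. The full data distribution is thus $Q_\psi$. ∎

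The data determine every $\pi_A$, so (2) is a known linear map of $\psi$. This gives Proposition 1 and Corollary 1 of Finkelstein et al. [2021], with the same linear program.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\pi_A$ be the marginal of $A$ under $P$. The compatible distributions are the $Q_\psi$ for which*

$$
\psi\ge0,\qquad\sum_f\psi_f=1,\qquad Q_\psi(\mathbf A,\mathbf B_O)=P(\mathbf A,\mathbf B_O).\tag{4}
$$

*Add any finite set of linear assumptions on $Q_\psi$ to (4), and let $\eta$ be linear. If the system is infeasible, no compatible distribution satisfies the assumptions. Otherwise, the possible values of $\eta$ form a closed interval whose endpoints solve the linear programs that minimize and maximize $\eta(Q_\psi)$ over the system.*

*Proof.* Every compatible distribution has marginals $\pi_A$, so the first claim follows from Theorem 3.1. All the constraints are linear in $\psi$, so they define a compact convex set. If this set is nonempty, its image under the linear map $\psi\mapsto\eta(Q_\psi)$ is a closed interval. ∎

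**Remark 3.3.** The result also holds if networks are defined by structural equations. Integrating out the noise terms puts such a network in the form (1), and the network built in the converse is deterministic given its roots.

## 4 CAUSAL PARAMETERS

For causal parameters, Finkelstein et al. [2021] restrict attention to randomized instruments, because rewriting the graph changes its causal meaning. Our proof leaves the graph alone, so it needs a weaker restriction.

Call $\mathbf T\subseteq\mathbf A\cup\mathbf B$ **admissible** if it contains no instrument that has a parent. The distribution $Q^{\mathbf t}$ under the intervention $\mathbf T=\mathbf t$ is given by the truncated factorization [Pearl, 2009]. That is, we delete from (1) the factors $p_A$ and $k_B$ of the variables in $\mathbf T$, and evaluate the result at those $(\mathbf a,\mathbf b)$ that agree with $\mathbf t$.

**Proposition 4.1.** *In the setting of Theorem 3.1, every network with instrument marginals $\pi_A$ has a single $\psi$ such that, for all admissible $\mathbf T$, all $\mathbf t$, and all $(\mathbf a,\mathbf b)$ agreeing with $\mathbf t$,*

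$$
Q^{\mathbf t}(\mathbf a,\mathbf b)=\prod_{A\notin\mathbf T}\pi_A(a_A)\sum_f\psi_f\prod_{B\notin\mathbf T}\mathbb I\big(f_B(s_B)=b_B\big).\tag{5}
$$

*Conversely, every probability vector $\psi$ satisfies (5) for some such network.*

The proof is in Section 1 of the supplementary materials. Since (5) is linear in $\psi$ and reduces to (2) when $\mathbf T$ is empty, the argument for Corollary 3.2 gives the following.

**Corollary 4.2.** *In the setting of Theorem 3.1, suppose that the parameter and the finitely many assumptions are linear in the distributions $Q^{\mathbf t}$ for admissible $\mathbf T$. Then the sharp bounds, when the assumptions and data are feasible, are the values of two linear programs.*

This covers the average treatment effect of any variable in $\mathbf B$, whether or not the treatment and outcome are observed. When there are no confounded instruments, every $\mathbf T$ is admissible, and we recover Corollary 2 of Finkelstein et al. [2021].

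Some restriction on $\mathbf T$ is needed. If $A$ and $B$ both copy a fair coin $U$, then (2) forces $f_B$ to be the identity, although intervening on $A$ has no effect on $B$.

## 5 EXAMPLE: AN INSTRUMENT WITH TWO TARGETS

The following graphs satisfy the wording of Definition 4.1 of Finkelstein et al. [2021], taken literally. In both, the $A$ and $B$ variables are binary, and only the instruments are observed.

- $\mathcal H_1$ has edges $\Lambda\to B_i$, $U_i\to B_i$ and $U_i\to A$ for $i=1,2$. It violates only our condition 4.
- $\mathcal H_2$ has edges $\Lambda\to B_i$ and $U_i\to B_i$ for $i=1,2,3$, edges $U_i\to A_i$ and $U_i\to U_3$ for $i=1,2$, and the edge $U_3\to A$. It violates only our condition 3.

**Proposition 5.1.** *For each of $\mathcal H_1$ and $\mathcal H_2$, if the instruments are observed to be independent fair coins, then the set of compatible distributions is not convex.*

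The proof is in Section 2 of the supplementary materials. Linear constraints, with or without auxiliary variables, always define a convex set. No proof can therefore extend the linearity result to every graph allowed by the literal wording.

## 6 RELATED WORK

The closest work is Finkelstein et al. [2021], to whom the linearity result and its linear program are due. They build on the response function programs of Balke and Pearl, and on Fine [1982] and Bonet [2001]. They handle confounded instruments through Proposition 5 of Evans [2016], and their earlier version announces an alternative proof of the special case they need. Our comparison is with the main texts of the two versions, as we have not examined their supplements.

Later linearity results start from structural equations and reduce them to response functions. Sachs et al. [2023] exclude confounding between the instruments and the other variables. Sachs et al. [2026] treat positive distributions with at most one hidden cause per confounded component, and add a pre-processing step for other graphs. Bellot [2026] uses the canonical models of Zhang et al. [2022] to characterize linearity for positive distributions with at most two hidden causes per component. This includes counterfactual queries with a confounded instrument, and so overlaps with Section 4. Confounded instruments with two different targets already give three hidden causes, so these criteria do not apply to such graphs until the graph is rewritten. Ansanelli et al. [2025] collect and extend the rewriting rules. For a binary treatment and outcome, Richardson and Robins [2024] study bounds under several weakenings of instrument randomization.

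These works answer broader questions than ours. To obtain Theorem 3.1 from their general tools, one needs both a graph equivalence and a response function representation, each with its own proof. In our argument, identity (3) and the independent sampling of a table take the place of both.

None of the individual steps is new. The use of Bayes' rule is the arc reversal of Shachter [1986]. The independently sampled table is the construction by which Fine [1982] turns a stochastic hidden variable model into a deterministic one, and by which Kuhn [1953] turns a behavior strategy into a mixed strategy. Letting a hidden parent carry the value of its child is also standard (see, e.g., Evans [2022]). Finally, $\mathcal H_1$ is the triangle scenario, whose restrictions go back to Steudel and Ay [2015]. Inequality (6) below is of the kind obtained from the cut inflation of Wolfe et al. [2019].

## 7 DISCUSSION

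The proof shows where each structural assumption is used. Because an instrument and its confounders reach only one member of $\mathbf B$, the integral in (1) splits. Because $\Lambda$ reaches every member of $\mathbf B$, it can carry a table with any law. Section 5 shows what can happen when the first property fails.

The independently sampled table reproduces the distribution under each admissible intervention, but not necessarily the joint distribution of outcomes under different interventions. We therefore make no claim about quantities such as $P(Z(t)\ne Z(t'))$ or about individual-level monotonicity. These require a structural model and are not part of the main result reproved here.

## SUPPLEMENTARY MATERIALS

### 1 PROOF OF PROPOSITION 4.1

Take $q_B$, $F$ and $\psi$ from the proof of Theorem 3.1. None of them depends on the intervention. Apply Bayes' rule to each instrument outside $\mathbf T$ in the truncated factorization. An instrument in $\mathbf T$ has no parents, so $\mu_A$ and $\nu_A$ are the same point mass and no substitution is needed. If $u_A$ occurs in no remaining factor $k_B$, then $\nu_A$ integrates to one. Hence

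$$
Q^{\mathbf t}(\mathbf a,\mathbf b)=\prod_{A\notin\mathbf T}\pi_A(a_A)\int\mu(d\lambda)\prod_{B\notin\mathbf T}q_B(b_B\mid s_B,\lambda).
$$

The integral is the probability that $F_B(s_B)=b_B$ for all $B\notin\mathbf T$, which gives (5).

For the converse, use the network built in the proof of Theorem 3.1. After an admissible intervention, every confounded instrument still equals the parent that it copies. Each $B\notin\mathbf T$ therefore still outputs $F_B(s_B)$. The instruments outside $\mathbf T$ keep their laws $\pi_A$ and remain independent of one another and of $F$. Acyclicity again gives (5). ∎

### 2 PROOF OF PROPOSITION 5.1

Take any network on either graph, and define

$$
\alpha=\Pr(B_1=1\mid U_1),\qquad\beta=\Pr(B_2=1\mid U_2),\qquad\gamma=\Pr(A=1\mid U_1,U_2).
$$

The roots $U_1$, $U_2$ and $\Lambda$ are independent. Given $(U_1,U_2)$, the instrument $A$ is independent of $(B_1,B_2)$, and the events $B_1=1$ and $B_2=1$ have probabilities $\alpha$ and $\beta$. Since $\alpha,\beta,\gamma\in[0,1]$,

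$$
\begin{aligned}
Q(B_1=1)\,Q(B_2=1)&=\mathbb E[\alpha\beta\gamma]+\mathbb E[\alpha\beta(1-\gamma)]\\
&\le\mathbb E[\alpha\gamma]+\mathbb E[\beta(1-\gamma)]\\
&=Q(B_1=1,A=1)+Q(B_2=1,A=0).
\end{aligned}\tag{6}
$$

Now let $U_1$ and $U_2$ be fair coins, and define two distributions:

- under $Q_1$, let $A=U_1$, $B_1=1-U_1$ and $B_2=0$;
- under $Q_2$, let $A=U_2$, $B_1=0$ and $B_2=U_2$.

In $\mathcal H_2$, pass the relevant coin to $A$ through $U_3$, and let $A_1$, $A_2$ and $B_3$ be further independent fair coins. Both $Q_1$ and $Q_2$ are compatible. For the midpoint $(Q_1+Q_2)/2$, the left side of (6) is $1/16$ and the right side is $0$. The midpoint is therefore not in the model. ∎
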